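# Bayesian Recovery of the Weights of Deep Trace-class Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this article we study the posterior distribution of the parameters of a deep tanh network with infinitely many units in each hidden layer, under a trace-class neural network (TNN) prior. These priors have been advocated as a way to make the parameters identifiable. We prove that they do, and we determine how fast the weights can be learned. For almost every network drawn from the prior, noisy evaluations determine the depth. With two or more hidden layers they also determine every weight and bias up to sign, with no ambiguity from permutations of the units. If the network has $D$ layers and at least $D-1$ inputs, the posterior of each weight contracts at the rate

$$N^{-1/2+C/\log^{(D)}N},$$

where $N$ is the sample size and $\log^{(D)}$ is the $D$-fold iterated logarithm. We show that this is the local minimax rate, up to the value of $C$. The same rate governs prediction outside the support of the data, in every input dimension.

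## 1. Introduction

Deep neural networks (DNNs) with random weights provide flexible priors on functions of many variables [12]. Their Bayesian theory is mostly concerned with the function that the network computes, see for instance [3], since under the usual scaling an individual weight has no meaning at infinite width. The trace-class neural network (TNN) priors of Sell and Singh [16] are different. Their variances decay along the width, so that the infinite network has a parameter in a Hilbert space. Chada, Jasra, Law and Singh [4] used this structure to compute posterior expectations by multilevel Monte Carlo. They name identifiability as a first advantage of TNN priors, and they single out inference on the parameters as an important and difficult problem. The argument offered for identifiability in [16] is that the prior is not exchangeable. This does not show that data determine the weights. At any fixed finite width, for example, the posterior odds of two labellings of the units equal their prior odds, however many observations are made.

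The identifiability of neural networks has a long history. Sussmann [17] treated one hidden layer. Fefferman [7] showed that a generic deep tanh network is determined by its function, up to permutations and signs, by studying its complex singularities. His conditions were weakened, and other activations treated, in [19, 20]. Recovery from finitely many samples, and the geometry and stability of the parameterization, are studied in [2, 8, 10], while [14] shows that inverse stability fails in general. To our knowledge, all such results for deep networks concern finitely many parameters. With infinitely many, one might expect very slow rates. The known rates for the mixing measure of an infinite Gaussian mixture are logarithmic [13], and analytic continuation typically loses a power of the noise level [1, 5]. This leads to the following question.

*Can the weights of an infinitely wide deep network be learned from noisy data, and how fast?*

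We show that they can, at a rate which misses the parametric rate $N^{-1/2}$ by a factor $N^{o(1)}$. We also find the order of this $o(1)$. It is the reciprocal of an iterated logarithm, with one iteration for each layer.

### 1.1. Contributions

- We extend Fefferman's theorem to almost every TNN of infinite width and unknown depth. With at least two hidden layers the permutation symmetry disappears. It follows that the parameter posterior is consistent, up to signs, in the Hilbert norm.
- We prove that two networks of bounded norm which agree to within $\varepsilon$ on a cube agree to within $\varepsilon^{1-C/\log^{(D)}(1/\varepsilon)}$ on any bounded set, whatever their widths.
- When there are at least as many inputs as hidden layers, we prove the same bound for each weight, near any network whose weight matrices have no vanishing minor. This gives the posterior contraction rate.
- We prove matching lower bounds, so that the iterated logarithm is sharp at every depth.

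### 1.2. Outline

Section 2 describes the model, and Section 3 states the main results. In Section 4 we prove identifiability under the TNN prior. Section 5 contains the two stability estimates, and Section 6 discusses what remains open. The proofs of the main theorems are completed in the Appendix.

## 2. Model Formulation

In this section we define the networks, the prior and the data, and we recall Doob's theorem. We then extend the networks to complex inputs. Throughout, $c$ and $C$ are positive constants whose values may change between occurrences.

Fix the input dimension $n$ and let $\mathsf X=[-1,1]^n$. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathsf X$, and $\|\cdot\|_2$ for the $L^2$ norm of the uniform distribution on $\mathsf X$. For $D\ge2$, let $\Theta^D$ be the real Hilbert space of square-summable arrays $\theta=((A_1,b_1),\dots,(A_D,b_D))$. Here $A_1$ has $n$ columns, $A_D$ and $b_D$ have one row, and all other indices run over $\mathbb N$. The network is

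$$h_0(x)=x,\qquad g_d=A_dh_{d-1}+b_d,\qquad h_d=\tanh g_d,\qquad f_\theta=g_D,$$

with tanh applied entrywise. It has depth $D$, and $D-1$ hidden layers. Networks of finite width are included by padding with zeros. A *weight* is a coordinate $w(\theta)=A_{d,ij}$.

Fix $\alpha>1$. Under the TNN prior $\overline\pi^D$ of [4, 16], the coordinates are independent with

$$A_{d,ij}\sim\mathcal N(0,(ij)^{-\alpha}),\qquad b_{d,i}\sim\mathcal N(0,i^{-\alpha}).$$

We allow the depth to be unknown, and let $\overline\pi$ be any mixture of the $\overline\pi^D$ on the disjoint union $\Theta$ of the $\Theta^D$. The data are independent pairs

$$x_i\sim\mu,\qquad y_i\mid x_i\sim\mathcal N(f_\theta(x_i),\varsigma^2),\qquad i\in\{1,\dots,N\},$$

where $\varsigma>0$ is known and $\mu$ is a law on $\mathsf X$ with a density bounded away from zero. We write $\mathbb P_\theta$ for the law of the data and $\pi_N$ for the posterior.

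The function $f_\theta$ does not change if we permute the units of a hidden layer, or change the sign of all parameters attached to one hidden unit. Almost surely the biases of each hidden layer have distinct non-zero moduli. For such $\theta$, let $[\theta]$ be obtained by the sign changes which make all hidden biases positive. If $D=2$, and only then, we also order the hidden units by decreasing bias.

We will use the following classical result, see [9, Section 6.2] and [11].

**Theorem 2.1 (Doob).** *Consider i.i.d. Euclidean observations whose law depends measurably and injectively on a parameter in a Borel subset of a Polish space. For any prior, and for prior-almost every true parameter, the posterior mass of each neighbourhood of that parameter tends to one almost surely.*

### 2.1. Complex Neural Networks

The poles of tanh are $p_k=\mathrm i\pi(k+\frac12)$, $k\in\mathbb Z$, and we call this set $\mathcal P$. Let $\mathcal U$ be the set of complex $\ell^2$ sequences with no entry in $\mathcal P$. It is open, because the entries of such a sequence tend to zero, and tanh is a holomorphic map from $\mathcal U$ to $\ell^2$. Put

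$$\Omega_0=\mathbb C^n,\qquad \Omega_d=\{z\in\Omega_{d-1}:g_d(z)\in\mathcal U\},\qquad \Omega(\theta)=\Omega_{D-1}\supset\mathbb R^n.$$

By induction, the set $\{(\theta,z):z\in\Omega_d(\theta)\}$ is open. On it, $h_d$ and $g_{d+1}$ are jointly continuous, and holomorphic in $z$.

When $n=1$ and $1\le d<D$, define

$$\mathsf S_{d,j}=\{z\in\Omega_{d-1}:g_{d,j}(z)\in\mathcal P\},\qquad \mathsf S_d=\bigcup_j\mathsf S_{d,j}=\Omega_{d-1}\setminus\Omega_d.$$

Then $\mathsf S_d$ has no accumulation point in $\Omega_{d-1}$, and so is countable. Indeed, by induction $\Omega_{d-1}$ has countable complement and is therefore connected. Each $\cosh g_{d,j}$ is positive on $\mathbb R$, so its zeros are isolated. Finally, $g_{d,j}\to0$ uniformly on compact sets as $j\to\infty$.

For a polynomial $P$, let $|P|_1$ be the sum of the moduli of its coefficients.

**Lemma 2.2.** *Fix $n,D$ and $R\ge1$. There are $c,C$ such that the following hold for all $\theta,\theta'\in\Theta^D$ of norm at most $R$, all $m\in\mathbb N$ and all $\varepsilon\in(0,1/2]$.*

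1. *Some polynomial $P$ of degree at most $m$ satisfies $\|f_\theta-f_{\theta'}-P\|_\infty\le Ce^{-cm}\|\theta-\theta'\|$ and $|P|_1\le C^m\|\theta-\theta'\|$.*
2. *If $\|f_\theta-f_{\theta'}\|_2\le\varepsilon$, then $\|f_\theta-f_{\theta'}\|_\infty\le C\varepsilon(\log(1/\varepsilon))^n$.*
3. *The set $\{f_\theta:\|\theta\|\le R\}$ is covered by $\exp(C(\log(1/\varepsilon))^{n+1})$ uniform balls of radius $\varepsilon$.*

*Proof.* On the strip $|\operatorname{Im}u|\le\pi/4$, tanh is 2-Lipschitz. If $|\operatorname{Im}z|\le(2R)^{-D}$, induction on $d$ shows that every $g_{d,j}(z)$ lies in this strip. Hence $f_\theta-f_{\theta'}$ is holomorphic, and bounded by $C\|\theta-\theta'\|$, on a fixed complex neighbourhood of $\mathsf X$. Its Chebyshev coefficients therefore decay geometrically, and truncating the series gives 1.

Now take $m=\lceil C\log(1/\varepsilon)\rceil$. Expansion in Legendre polynomials gives $\|P\|_\infty\le(m+1)^n\|P\|_2$, which proves 2. For 3, take $\theta'=0$ and cover a bounded set in a space of dimension at most $(m+1)^n$. ∎

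## 3. Main Results

In this section we state our result on the posterior, followed by the result which shows that its rate is sharp. For small $\varepsilon$ and large $N$, set

$$\omega_C(\varepsilon)=\varepsilon^{1-C/\log^{(D)}(1/\varepsilon)},\qquad r_N(C)=N^{-1/2+C/\log^{(D)}N}.$$

The ratio $\omega_C(\varepsilon)/\varepsilon$ grows faster than any power of $\log(1/\varepsilon)$. Constant and logarithmic factors can thus be absorbed by changing $C$. Also $\omega_C(\omega_C(\varepsilon))\le\omega_{3C}(\varepsilon)$ for small $\varepsilon$.

**Theorem 3.1.** *For $\overline\pi$-almost every $\theta^*$, with depth denoted by $D$, the following hold $\mathbb P_{\theta^*}$-almost surely as $N\to\infty$.*

1. *For every $\delta>0$,*
$$\pi_N\big(\theta\in\Theta^D:\|[\theta]-[\theta^*]\|\le\delta\big)\to1.$$
2. *If $n\ge D-1$, then for every weight $w$ there is $C<\infty$, depending on $\theta^*$ and $w$, such that*
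$$\pi_N\big(\theta\in\Theta^D:|w([\theta])-w([\theta^*])|\le r_N(C)\big)\to1.$$
3. *For every $R<\infty$ there is $C<\infty$, depending on $\theta^*$ and $R$, such that*
$$\pi_N\Big(\theta:\sup_{x\in\mathbb R^n,\,|x|\le R}|f_\theta(x)-f_{\theta^*}(x)|\le r_N(C)\Big)\to1.$$

The second theorem does not involve the prior. It uses the following assumption, which holds $\overline\pi$-almost surely and is preserved by permutations and sign changes.

**(A1)** Every finite square submatrix of $(A_1\ b_1),A_2,\dots,A_D$ is invertible.

**Theorem 3.2.** *Let $\mathsf B$ be a ball in $\Theta^D$ with centre $\theta^*$, and consider one of the following cases.*

- *(a) $n\ge D-1$, $\theta^*$ satisfies (A1), $\varphi$ is a weight, and the radius of $\mathsf B$ is small enough, depending on $\theta^*$ and $\varphi$.*
- *(b) $\varphi(\theta)=f_\theta(x^\circ)$ for a fixed $x^\circ\in\mathbb R^n\setminus\mathsf X$, with no condition on $n$ or $\mathsf B$.*

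*Then there are $0<c<C<\infty$ such that, for all small $\varepsilon$ and all large $N$,*

$$\omega_c(\varepsilon)\le\sup\big\{|\varphi(\theta)-\varphi(\theta')|:\theta,\theta'\in\mathsf B,\ \|f_\theta-f_{\theta'}\|_2\le\varepsilon\big\}\le\omega_C(\varepsilon),\tag{3.1}$$

$$r_N(c)\le\inf_{\widehat\varphi}\sup_{\theta\in\mathsf B}\mathbb E_\theta|\widehat\varphi-\varphi(\theta)|\le r_N(C),\tag{3.2}$$

*where the infimum is over all estimators.*

The proofs are in Appendix A and rest on Sections 4 and 5.

**Remark 3.3 (Labels).** For $D\ge3$ the map $\theta\mapsto[\theta]$ only changes signs, so the posterior recovers $|A_{d,ij}|$ together with its indices. For $D=2$ the reordering is unavoidable. Exchanging two units then preserves $f_\theta$ and maps the prior to an equivalent measure, so every set of full measure contains pairs which differ by such an exchange.

**Remark 3.4 (Finite width).** Fix the depth. Let $\pi_{N,l}$ be the posterior whose likelihood uses only the first $n_l=2^l$ units of each hidden layer, as in the multilevel hierarchy of [4]. By [4, Proposition 4.1] and its proof, the prior mean square truncation error is at most $Cn_l^{1-2\alpha}$, uniformly on $\mathsf X$. The Kullback–Leibler divergence between the two joint laws of parameter and data is thus at most $CNn_l^{1-2\alpha}$. When $\theta^*\sim\overline\pi$, Pinsker's inequality gives

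$$\mathbb E\|\pi_{N,l}-\pi_N\|_{\rm TV}\le C(Nn_l^{1-2\alpha})^{1/2}.$$

Theorem 3.1 therefore holds in probability for $\pi_{N,l}$ whenever $n_l/N^{1/(2\alpha-1)}\to\infty$.

**Remark 3.5 (Scope).** The lower bounds concern the worst case over a ball. They do not exclude a smaller correction to $N^{-1/2}$ at parameters typical of the prior. Our proof of case (a) also covers the entries of $b_1$. It cannot cover later biases, because a unit with zero incoming weights acts as an extra bias for the next layer.

## 4. Trace class priors

In this section we prove that a TNN is almost surely determined by its function.

**Proposition 4.1.** *There is a Borel set $\mathsf G\subset\Theta$ with $\overline\pi(\mathsf G)=1$ such that, if $\theta,\theta'\in\mathsf G$ and $f_\theta=f_{\theta'}$ on $\mathsf X$, then $\theta$ and $\theta'$ have the same depth and $[\theta]=[\theta']$.*

We follow Fefferman [7] in reading the layers from the nested singular sets, and the units from approximate arithmetic progressions within them. The new difficulty is that the progression of one unit might be covered by the singularities of infinitely many units of another network. Lemma 4.3 excludes this. Until the proof of the proposition we take $n=1$, and we allow the variances in $A_1$ to be multiplied by a positive constant.

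Suppose that no weight vanishes, and that $z_0\in\mathsf S_{d,j}$ is a simple pole of $h_{d,j}$ which lies in no other $\mathsf S_{d,j'}$. Then $\zeta=h_{d,j}(z)$ maps a punctured neighbourhood of $z_0$ conformally onto the exterior of a disc. The other entries of $h_d$ form an $\ell^2$-valued function which is holomorphic at $z_0$. Hence

$$g_{d+1,i}=a_i\zeta+\beta_i+e_i(\zeta),\qquad a_i=A_{d+1,ij},\qquad e_i(\zeta)=O(1/\zeta).\tag{4.1}$$

For $d=0$ the same holds with $z_0=\infty$, $\zeta=z$ and $e_i=0$, and we put $\mathsf S_0=\{\infty\}$. Inverting (4.1), we see that for large $k$ the function $g_{d+1,i}$ takes the value $p_k$ at a point

$$\zeta_k=(p_k-\beta_i)/a_i+O(1/k).\tag{4.2}$$

In particular $\operatorname{Re}\zeta_k=t_i+O(1/k)$, where $t_i=-\operatorname{Re}\beta_i/a_i$.

**Lemma 4.2.** *Almost surely no weight vanishes and, for each $1\le d<D$, the sets $\mathsf S_{d,j}$ are non-empty, pairwise disjoint, and consist of simple poles of $h_{d,j}$.*

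*Proof.* We use induction on $d$. By (4.1) and (4.2) for the previous layer, $g_{d,j}$ is not constant and $\mathsf S_{d,j}$ is not empty. Condition on all parameters except $b_{d,j}$. The critical points of $g_{d,j}$, together with the sets $\mathsf S_{d,j'}$ for $j'\ne j$, form a countable set which does not depend on $b_{d,j}$. Each of its points lies in $\mathsf S_{d,j}$ for at most one real value of $b_{d,j}$. Almost surely none does. ∎

Since $\alpha>1$, we may fix $\kappa$ with $(2+\alpha)/6<\kappa<\alpha/2$.

**Lemma 4.3.** *Almost surely, for every $0\le d\le D-2$ and $z_0\in\mathsf S_d$, the expansion (4.1) has the following properties.*

1. *The numbers $t_i$ are distinct.*
2. *For some $C$ we have $|a_i|+|\beta_i|+|\zeta e_i(\zeta)|\le Ci^{-\kappa}$ for all $i$ and all $|\zeta|\ge C$.*
3. *For all $K,\delta>0$ there is $m$ such that, for all large integers $T$,*
$$\sup_{t\in[-K,K]}\ \sum_{m<i\le KT^{1/\kappa}}i^{-\kappa}\,\mathbf 1\big\{|a_it+\operatorname{Re}\beta_i|\le Ki^{-\kappa}/T\big\}\le\delta.$$

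*Proof.* Condition on the first $d$ layers and fix one of the countably many points $z_0$. (They can be enumerated measurably, by the Lusin–Novikov theorem.) After multiplying the $i$th row of $(A_{d+1}\ b_{d+1})$ by $i^{\alpha/2}$, the rows are i.i.d. Gaussian vectors in $\ell^2$. By the Borel–Cantelli lemma the $i$th row has norm $O(i^{-\kappa})$, and 2 follows from the Cauchy–Schwarz inequality. Given the weights, the variables $\operatorname{Re}\beta_i$ are translates of the $b_{d+1,i}$. They are thus independent, with densities at most $i^{\alpha/2}$. This gives 1.

For 3, by 2 and an enlargement of $K$, it suffices to treat integer $K$, rational $\delta$, and $t\in T^{-1}\mathbb Z\cap[-K,K]$. For each such $t$, the sum has independent terms in $[0,m^{-\kappa}]$. For large $T$ its mean is at most

$$\frac{2K}{T}\sum_{i\le KT^{1/\kappa}}i^{\alpha/2-2\kappa}\le T^{-\gamma}$$

for some $\gamma>0$, because $1+\alpha/2-2\kappa<\kappa$. By Chernoff's inequality, the sum exceeds $\delta$ with probability at most $(eT^{-\gamma}/\delta)^{\delta m^\kappa}$. Choose $m$ with $\gamma\delta m^\kappa\ge3$. A union bound over the $O(T)$ values of $t$ gives probability $O(T^{-2})$, and the Borel–Cantelli lemma finishes the proof. ∎

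*Proof of Proposition 4.1.* First let $n=1$, and let $\theta,\theta'$ satisfy the conclusions of both lemmas. Primes mark objects belonging to $\theta'$.

**Step 1: the layers.** The functions $f_\theta$ and $f_{\theta'}$ agree on $\Omega(\theta)\cap\Omega(\theta')$, which is connected and dense. By (4.1), $f_\theta$ has a pole at each point of $\mathsf S_{D-1}$. By (4.2), each point of $\mathsf S_d$ with $d<D-1$ is a limit of points of $\mathsf S_{d+1}$. So $\mathsf S_1\cup\dots\cup\mathsf S_{D-1}$ is the set of points near which the common function is unbounded. Moreover, the isolated points of $\mathsf S_1\cup\dots\cup\mathsf S_d$ are exactly those of $\mathsf S_d$. Removing isolated points repeatedly, we find that $D=D'$ and $\mathsf S_d=\mathsf S_d'$ for all $d$.

**Step 2: the units.** We show by induction that $h_d'$ is a signed permutation of $h_d$. This is trivial for $d=0$. Assume it for some $d\le D-2$, and fix $z_0\in\mathsf S_d$. The coordinates $\zeta$ of the two networks agree up to a sign. This sign does not affect Lemma 4.3, so we use the same $\zeta$ for both.

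Take a unit $g'=a'\zeta+\beta'+O(1/\zeta)$ in layer $d+1$ of $\theta'$. Let $\zeta_k$ be its points (4.2), and put $t'=-\operatorname{Re}\beta'/a'$. By Step 1, each $\zeta_k$ lies in exactly one set $\mathsf S_{d+1,i(k)}$. If $T<k\le2T$ and $i=i(k)$, Lemma 4.3(2) gives

$$\frac\pi2\le|g_{d+1,i}(\zeta_k)|\le CTi^{-\kappa},\qquad 0=\operatorname{Re}g_{d+1,i}(\zeta_k)=a_it'+\operatorname{Re}\beta_i+O(i^{-\kappa}/T).\tag{4.3}$$

Suppose that such an $i$ exceeds a large constant $m$. By (4.3) it is counted in the sum of Lemma 4.3(3) at $t=t'$, for some $K$ independent of $T$ and $m$. Also $|a_i\zeta_k|\ge1$, so that $|a_i|\ge c/T$. The points $\zeta_{T+1},\dots,\zeta_{2T}$ are uniformly separated, and $|e_i|\le Cm^{-\kappa}/T$ at each of them. Hence $g_{d+1,i}$ takes distinct values at these points. At most $CTi^{-\kappa}$ of the values can lie in $\mathcal P$, by the upper bound in (4.3).

Apply Lemma 4.3(3) with a small $\delta$. For a suitable $m$ and all large $T$, at least nine tenths of the $k\in(T,2T]$ have $i(k)\le m$. For these, (4.3) forces $t_{i(k)}=t'$ once $T$ is large. By Lemma 4.3(1) there is therefore a single $i$ such that $i(k)=i(k+1)=i$ for infinitely many $k$.

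Along these $k$, the difference $g_{d+1,i}(\zeta_{k+1})-g_{d+1,i}(\zeta_k)$ lies in $\mathrm i\pi\mathbb Z$ and tends to $\mathrm i\pi a_i/a'$. So $\nu=a_i/a'$ is a non-zero integer. The function $g_{d+1,i}-\nu g'$ is holomorphic at $\zeta=\infty$, and takes values in the discrete set $\frac{\mathrm i\pi}2\mathbb Z$ along a sequence tending to that point. It is therefore an imaginary constant on the connected set $\Omega_d$. Since it is real on $\mathbb R$, we obtain $g_{d+1,i}=\nu g'$.

Exchanging the networks, we find a unit of $\theta'$ equal to $\nu'g_{d+1,i}=\nu'\nu g'$, with $\nu'$ an integer. By Lemma 4.3(1), distinct units are not proportional, so $\nu=\pm1$. By the same fact and by symmetry, this matching of units is a bijection. This completes the induction.

By (4.1), $A_{d+1,ij}$ is the limit of $g_{d+1,i}/h_{d,j}$ at a pole of $h_{d,j}$. The weights thus correspond under the same signed permutations, and then so do the biases.

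**Step 3: general $n$.** Apply Steps 1 and 2 to the restrictions of the networks to each coordinate axis. Each resulting signed permutation takes $b_d$ to $b_d'$. The entries of $b_d$ have distinct non-zero moduli, so the signed permutation is the same for all axes. This proves the proposition when $D=2$.

**Step 4: the labels.** Let $D\ge3$ and $2\le d\le D-1$, and let $Z$ be standard normal. For $t>0$, the count $\#\{i:|A_{d,ij}|>t\}$ is a sum of independent indicators with mean $t^{-2/\alpha}\mathbb E|Z|^{2/\alpha}/j+O(1)$. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $t=k^{-\alpha}$, and then use monotonicity in $t$. Almost surely, for every $j$,

$$\lim_{t\downarrow0}t^{2/\alpha}\,\#\{i:|A_{d,ij}|>t\}=\mathbb E|Z|^{2/\alpha}/j.$$

So the unordered moduli of the entries of a column determine its index, and likewise for rows. We include these properties in the definition of $\mathsf G$. Every hidden layer indexes the rows or the columns of such a matrix, so all the permutations are trivial. ∎

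## 5. Stability

In this section we prove two deterministic estimates. The first carries closeness of two networks from $\mathsf X$ to complex inputs. The second passes from complex inputs to the weights, with no further loss.

### 5.1. Analytic Continuation

**Proposition 5.1.** *Fix $n,D$ and $R\ge1$. There are $C,\varepsilon_0>0$ with the following property. Let $\theta,\theta'\in\Theta^D$ have norm at most $R$, with $\|f_\theta-f_{\theta'}\|_2\le\varepsilon\le\varepsilon_0$. Let $z\in\Omega(\theta)\cap\Omega(\theta')$ satisfy $\|h_d(z)\|,\|h_d'(z)\|\le R$ for $0\le d<D$. Then*

$$|f_\theta(z)-f_{\theta'}(z)|\le\omega_C(\varepsilon).$$

The argument is a probabilistic form of the two-constants theorem [15]. Planar Brownian motion is recurrent and misses countable sets, so it reaches the data without meeting a singularity. We quantify this uniformly in the width.

*Proof.* First let $n=1$, and suppose that $\Delta=f_\theta-f_{\theta'}$ satisfies $\|\Delta\|_\infty\le\varepsilon$. Put

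$$M_1=\big(\log^{(D-1)}(1/\varepsilon)\big)^{1/5},\qquad M_{d+1}=\exp(M_d^4).$$

For small $\varepsilon$ we have $M_1>R(1+R)$ and $M_{d+1}^5\le\exp(M_d^5)$. In particular $M_D\le\varepsilon^{-1/5}$.

Let $W$ be a planar Brownian motion started at $z$. Almost surely it stays in $\Omega(\theta)\cap\Omega(\theta')$ forever, and it hits $[-1,1]$ at a finite time $T$. Let $T_d$ be the first time that $\|g_d(W_t)\|\ge M_d$.

The event $\{T_1\le T\}$ requires $|W|$ to reach $M_1/R-1$ by time $T$. Optional stopping for the Green function $\log|z+\sqrt{z^2-1}|$ of $\mathbb C\setminus[-1,1]$ gives

$$\mathbb P(T_1\le T)\le C/\log M_1.\tag{5.1}$$

For $1\le d<D$, the product $\Gamma=\prod_j\cosh g_{d,j}$ converges to a holomorphic function without zeros on $\Omega_d$. So $X=M_d^2/2-\log|\Gamma|$ is harmonic there. We have $|\cosh u|\le e^{|u|^2/2}$ and $|\sinh u|\le|u|e^{|u|^2/2}$, and

$$\Gamma h_{d,j}=\sinh g_{d,j}\prod_{j'\ne j}\cosh g_{d,j'}.$$

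It follows that $X\ge0$ and $\|h_d\|\le M_de^X$ wherever $\|g_d\|\le M_d$. At the starting point, the bound $|\cosh u|^{-2}=|1-\tanh^2u|\le e^{|\tanh u|^2}$ gives $X(z)\le(M_d^2+R^2)/2\le M_d^2$.

The process $X(W_{t\wedge T_d})$ is a non-negative local martingale. By the maximal inequality, it stays below $M_d^3$ with probability at least $1-1/M_d$. On this event

$$\|g_{d+1}(W_t)\|\le R\big(1+M_de^{M_d^3}\big)<M_{d+1}\qquad\text{for all }t\le T_d.$$

Thus $\mathbb P(T_{d+1}<T_d)\le1/M_d$. Together with (5.1), this gives $\mathbb P(T_D\le T)\le C/\log M_1$. The same holds for $\theta'$.

Let $T^*$ be the first time that $|\Delta(W_t)|\ge1/\varepsilon$. Since $2M_D<1/\varepsilon$,

$$\delta:=\mathbb P(T^*\le T)\le C/\log^{(D)}(1/\varepsilon).$$

The function $\log\max(|\Delta|,\varepsilon)$ is subharmonic. Along $W$, stopped at $T\wedge T^*$, it is a bounded submartingale. Hence

$$\log|\Delta(z)|\le(1-\delta)\log\varepsilon+\delta\log(1/\varepsilon),$$

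which is the required bound.

In general, Lemma 2.2(2) lets us replace $\|\Delta\|_2$ by $\|\Delta\|_\infty$. For bounded real vectors $x$ and $y$, the map $\zeta\mapsto f_\theta(x+\zeta y)$ is a network with one input and bounded norm. At bounded real inputs, its hidden layers have bounded norm. Applying the first part on lines through the origin gives $|\Delta|\le\omega_C(\varepsilon)$ on the real ball of radius $2R$. Now write $z=x+\mathrm iy$, and apply the first part again, on the line $x+\zeta y$ at $\zeta=\mathrm i$. ∎

### 5.2. Recovery of the Weights

**Proposition 5.2.** *Let $n\ge D-1$ and let $\theta^*\in\Theta^D$ satisfy (A1). Let $\theta_k,\theta_k'\to\theta^*$ and $\eta_k>0$. Suppose that $f_{\theta_k'}-f_{\theta_k}=o(\eta_k)$ uniformly on each compact subset of $\Omega(\theta^*)$. Then $w(\theta_k')-w(\theta_k)=o(\eta_k)$ for every weight $w$.*

Contour integrals of $f_\theta$ locate the poles of the last hidden layer. The singularities of earlier layers are limits of such poles, and the hypothesis says nothing uniform as we approach them. Several variables let us reach them from a fixed distance. Where $q$ pole hypersurfaces of one layer cross, any $q-1$ units of the next layer are simultaneously singular along a smooth curve through the crossing. Cauchy's formula on these curves carries the estimate back by one layer, at the cost of one input dimension.

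We suppress $k$. Unmarked, primed and starred objects belong to $\theta_k$, $\theta_k'$ and $\theta^*$, and all limits are as $k\to\infty$. Powers and products of vectors are entrywise, $\partial$ denotes a Jacobian matrix, and $\mathrm{Id}$ is the identity.

For $1\le d<D$, a *$d$-chart* consists of a set $J\subset\mathbb N$ with $|J|=D-d$, a vector $p\in\mathcal P^J$, and holomorphic maps $\chi=\chi_k$ from a fixed neighbourhood of $0\in\mathbb C^J$ to $\mathbb C^n$. We require that $\chi$ converges uniformly to a map $\chi^*$ with $\chi^*(0)\in\Omega_{d-1}(\theta^*)$, and that

$$g_{d,J}(\chi(s))=p+s,\qquad g^*_{d,j}(\chi^*(0))\notin\mathcal P\quad\text{for }j\notin J.$$

Given a chart, put

$$\psi(s)=g'_{d,J}(\chi(s))-p,\qquad G=\partial\psi(0).$$

Then $\psi(s)\to s$ uniformly near $0$, and $G\to\mathrm{Id}$. Recall that $\tanh(p_j+s_j)=\coth s_j$. On a small fixed polydisc we therefore have

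$$g_{d+1}(\chi(s))=A_{d+1,\cdot J}\,s^{-1}+\rho(s),\qquad g'_{d+1}(\chi(s))=A'_{d+1,\cdot J}\,\psi(s)^{-1}+\rho'(s),\tag{5.2}$$

where $\rho$ and $\rho'$ are holomorphic and converge uniformly to the same limit.

Next we define a *test pair* $(I,v)$ for $J$. If $d=D-1$, it is $I=\{1\}$ and $v=1$. If $d<D-1$, then $I$ is any set of $|J|-1$ rows, and $v$ is the vector with $A_{d+1,IJ}v=0$ and $v_{j_0}=1$, where $j_0=\min J$. By (A1) and Cramer's rule, $v$ is well defined for large $k$ and converges to a vector $v^*$ with no zero entry.

Finally, let $\Phi_G(\zeta)=(G\zeta^{-1})^{-1}$ and

$$M(G,v)=\partial\Phi_G(v)=\operatorname{diag}(Gv^{-1})^{-2}\,G\,\operatorname{diag}(v)^{-2}.$$

This is holomorphic in $G$ near $\mathrm{Id}$. It satisfies $M(\mathrm{Id},v)=\mathrm{Id}$ and $M(G,v)v=\Phi_G(v)$.

**Lemma 5.3.** *Under the hypotheses of Proposition 5.2, the following hold for every $d$-chart.*

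1. *$\psi(0)=o(\eta)$.*
2. *$A'_{d+1,IJ}\,M(G,v)=A_{d+1,IJ}+o(\eta)$ for every test pair $(I,v)$.*
3. *If $d<D-1$, then a $(d+1)$-chart exists, and every entry of $A'_{d+2}-A_{d+2}$ is $o(\eta)$.*

*Proof.* We use downward induction on $d$.

**The last hidden layer.** Let $d=D-1$ and $J=\{j\}$, and write $a=A_{D,1j}$. The map $\chi^*$ sends a small circle about $0$ into $\Omega(\theta^*)$, so the two functions in (5.2) differ by $o(\eta)$ on this circle. Inside it, $\psi$ has exactly one zero $s_0$, and $s_0\to0$. Integrating the difference against $1$ and against $s$ gives

$$\frac{a'}{\partial\psi(s_0)}-a=o(\eta),\qquad \frac{a's_0}{\partial\psi(s_0)}=o(\eta).$$

Since $a^*\ne0$, we obtain $s_0=o(\eta)$. Hence $\psi(0)=o(\eta)$ and $\partial\psi(s_0)=G+o(\eta)$. As $M(G,1)=1/G$, both 1 and 2 follow.

**Curves through the crossing.** Let $d<D-1$, assume the lemma for $d+1$, and fix a test pair $(I,v)$. Write $A=A_{d+1,IJ}$ and $A'=A'_{d+1,IJ}$. Let $B$ be the right inverse of $A$ whose row $j_0$ is zero. Let $\mathcal Q=\{\pm\mathrm i\pi/2\}^I$, and let $u$ range over a fixed open ball in $\mathbb C^I$ containing $\mathcal Q$. For $\tau$ in a small fixed disc, the equation

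$$\xi=u-\rho_I\big(\tau(v+\tau B\xi)^{-1}\big)$$

is a fixed point problem for a contraction of a large ball. Its solution $\xi(\tau,u)$ is holomorphic, converges uniformly as $k\to\infty$, and satisfies $\xi(0,u)=u-\rho_I(0)$. Set

$$\gamma(\tau,u)=\tau\big(v+\tau B\xi(\tau,u)\big)^{-1}.$$

For $\tau\ne0$ we have $\gamma^{-1}=v/\tau+B\xi$. Since $Av=0$ and $AB=\mathrm{Id}$, (5.2) gives

$$g_{d+1,I}\big(\chi(\gamma(\tau,u))\big)=u.$$

Let $i\notin I$ and $q\in\mathcal Q$. The function $\tau\mapsto g^*_{d+1,i}(\chi^*(\gamma^*(\tau,q)))$ has residue $A^*_{d+1,iJ}v^*$ at $0$, which is non-zero by (A1). It therefore takes values in $\mathcal P$ for only countably many $\tau$. Fix a small circle $\mathbb T$ about $0$ which avoids these points for all such $i$ and $q$.

For any convergent sequence of points $\tau$ on $\mathbb T$, the maps $s\mapsto\chi(\gamma(\tau,q+s))$ form a $(d+1)$-chart with index set $I$. The hypotheses pass to subsequences and $\mathbb T$ is compact, so the induction hypothesis holds for these charts uniformly in $\tau\in\mathbb T$. To write it out, put

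$$U(\tau,u)=g'_{d+1,I}\big(\chi(\gamma(\tau,u))\big)=A'\psi(\gamma(\tau,u))^{-1}+\rho'_I(\gamma(\tau,u)).$$

For every $q\in\mathcal Q$ and every test pair $(K,\bar v)$ for $I$, we have, uniformly on $\mathbb T$,

$$U(\tau,q)=q+o(\eta),\tag{5.3}$$

$$A'_{d+2,KI}\,M\big(\partial_uU(\tau,q),\bar v\big)=A_{d+2,KI}+o(\eta).\tag{5.4}$$

**Proof of 1.** Fix $q$ and write $\gamma(\tau)=\gamma(\tau,q)$. By Rouché's theorem, $\psi_j(\gamma(\tau))$ has exactly one zero $\tau_j$ inside $\mathbb T$. We have $\tau_j\to0$, and the residue $r_j$ of $1/\psi_j(\gamma(\tau))$ there tends to $v_j^*$. Integrating (5.3) against $\tau-\tau_{j_0}$ gives

$$\sum_{j\in J\setminus\{j_0\}}A'_{ij}\,r_j\,(\tau_j-\tau_{j_0})=o(\eta),\qquad i\in I.$$

By (A1), the matrix of this square system has an invertible limit. So $\tau_j-\tau_{j_0}=o(\eta)$ for all $j$, and hence

$$\psi(\gamma(\tau_{j_0}))=o(\eta).\tag{5.5}$$

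Repeat the construction with a test pair $(\tilde I,\tilde v)$ such that $\tilde I\ne I$, obtaining $\tilde\gamma$ and $\tilde\tau_{j_0}$. A row in $\tilde I\setminus I$ annihilates $\tilde v^*$ but not $v^*$. So $v^*$ and $\tilde v^*$ are not proportional, and neither are their entrywise inverses. Near $0$ we have $|\psi(s)-\psi(\tilde s)|\ge|s-\tilde s|/2$ for large $k$. Moreover $\gamma(\tau)=\tau v^{-1}+O(\tau^2)$, and similarly for $\tilde\gamma$. By (5.5) for the two curves,

$$c\big(|\tau_{j_0}|+|\tilde\tau_{j_0}|\big)\le|\gamma(\tau_{j_0})-\tilde\gamma(\tilde\tau_{j_0})|=o(\eta).$$

Thus $\gamma(\tau_{j_0})=o(\eta)$, and (5.5) gives $\psi(0)=o(\eta)$.

**Proof of 2.** Define $\widehat U$ in the same way as $U$, but with $\widehat\psi=\psi-\psi(0)$ in place of $\psi$. For $\tau\in\mathbb T$, the difference $\widehat U-U$ and its $u$-derivative at points of $\mathcal Q$ are $O(|\psi(0)|)$. By 1, (5.3) and (5.4) also hold for $\widehat U$.

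The function $\widehat\psi(\gamma)/\tau$ is holomorphic. It converges uniformly to $\gamma^*/\tau$, which has no zero entry. So the only singularity of $\widehat U$ inside $\mathbb T$ is a pole of order at most one at $0$. Let $Q$ be the quadratic term in the Taylor series of $\psi$. Then

$$\widehat\psi(\gamma)^{-1}=\tau^{-1}\Phi_G(v+\tau B\xi)-Q(v^{-1})(Gv^{-1})^{-2}+O(\tau).$$

Writing $M=M(G,v)$, we obtain the Laurent expansion

$$\widehat U(\tau,u)=\tau^{-1}A'Mv+A'MBu+\lambda+O(\tau),\tag{5.6}$$

where the vector $\lambda$ depends on neither $\tau$ nor $u$. Compute the first two coefficients by integrating (5.3) over $\mathbb T$. This gives $A'Mv=o(\eta)$, and $A'MBq+\lambda=q+o(\eta)$ for all $q\in\mathcal Q$. Differences of points of $\mathcal Q$ span $\mathbb C^I$, so

$$A'Mv=o(\eta),\qquad A'MB=\mathrm{Id}+o(\eta).\tag{5.7}$$

Since $Av=0$, $AB=\mathrm{Id}$, and the square matrix $(v\ B)$ has an invertible limit, we conclude that $A'M=A+o(\eta)$.

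**Proof of 3.** We have already constructed $(d+1)$-charts. By (5.6), $H(\tau)=\partial_u\widehat U(\tau,q)$ has no pole at $0$. By (5.7), $H(0)=A'MB=\mathrm{Id}+o(\eta)$. On $\mathbb T$ we have $\widehat U(\tau,u)\to u$, so $H\to\mathrm{Id}$ uniformly on $\mathbb T$, and hence inside it. The function

$$\tau\mapsto A'_{d+2,KI}\,M(H(\tau),\bar v)-A_{d+2,KI}$$

is therefore holomorphic on the closed disc. It is $o(\eta)$ on $\mathbb T$ by (5.4), and so also at $\tau=0$. Since $M(H(0),\bar v)=\mathrm{Id}+o(\eta)$, we find that $A'_{d+2,KI}-A_{d+2,KI}=o(\eta)$. Every entry of $A_{d+2}$ belongs to such a block. ∎

*Proof of Proposition 5.2.* Let $J$ be any set of $D-1\le n$ units of the first layer. By (A1), the matrix $A^*_{1,J}$ formed by these rows has full row rank. For $j\notin J$, the rows $J\cup\{j\}$ of $(A_1^*\ b_1^*)$ are independent. Hence $g^*_{1,j}$ does not vanish identically on the real affine space $\{g^*_{1,J}=0\}$. Choose a point $x$ of this space at which $g^*_{1,j}(x)\ne0$ for all $j\notin J$.

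Let $y$ be a real vector with $A^*_{1,J}y\in\pi(\mathbb Z+\frac12)^J$. Put $z=x+\mathrm iy$ and $p=g^*_{1,J}(z)$. With $A_{1,J}^+$ the Moore–Penrose inverse, the maps

$$\chi(s)=z+A_{1,J}^+\big(p+s-g_{1,J}(z)\big)$$

form a 1-chart with $\chi^*(0)=z$. There are $n+1$ affinely independent choices of $y$. By Lemma 5.3(1), the affine map $g'_{1,J}-g_{1,J}$ is thus $o(\eta)$ at $n+1$ points with affinely independent limits. All its coefficients are therefore $o(\eta)$, which proves the claim for $A_1$ and $b_1$.

It follows that $G=A'_{1,J}A_{1,J}^+=\mathrm{Id}+o(\eta)$, and Lemma 5.3(2) proves the claim for $A_2$. Repeated use of Lemma 5.3(3) proves it for $A_3,\dots,A_D$. ∎

## 6. Conclusion

We have shown that the parameters of a deep tanh TNN are a meaningful target for Bayesian inference. For almost every network from the prior, the posterior finds the depth, and with two or more hidden layers it finds every parameter up to sign. When $n\ge D-1$, each weight is learned at the rate $N^{-1/2+C/\log^{(D)}N}$, which is the local minimax rate up to the constant $C$. These conclusions extend to the truncated posteriors used in multilevel methods, provided that the width grows as a sufficiently large power of $N$.

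Several questions remain open. For $n<D-1$ we have consistency and the rate for prediction, but no rate for the weights. Our arguments use the poles of tanh and do not apply to the ReLU activation. The results are asymptotic, and we have not estimated how the constants depend on the indices of a weight. Finally, they are statistical results. It would be of interest to know whether a multilevel sampler can reach the concentrated parameter posterior in time polynomial in $N$.

## Appendix A. Proofs for Theorems 3.1 and 3.2

We need two further lemmas, whose proofs follow those of the theorems. Put $\varepsilon_N=N^{-1/2}(\log N)^{n+1}$ and $\Lambda_D(m)=m\log^{(D-1)}m$.

**Lemma A.1.** *For every ball $\mathsf B\subset\Theta^D$ there is an estimator $\widehat\theta_N\in\mathsf B$ such that*

$$\sup_{\theta\in\mathsf B}\mathbb P_\theta\big(\|f_{\widehat\theta_N}-f_\theta\|_2>\varepsilon_N\big)\le CN^{-2}.$$

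**Lemma A.2.** *Fix $n,D$ and $r>0$. There is $C$ such that the following holds for all large $m$. For every real polynomial $P$ on $\mathbb R^n$ of degree at most $m$, there is a network $\phi$ of depth $D$ and finite width, whose first $D-1$ layers have total norm at most $r$, such that*

$$b_D=0,\qquad\|A_D\|\le|P|_1e^{C\Lambda_D(m)},\qquad\|\phi-P\|_\infty\le|P|_1e^{-\Lambda_D(m)}.$$

*Proof of Theorem 3.2.* **Upper bound in (3.1).** Case (b) follows from Proposition 5.1. In case (a), suppose that no radius and no constant work. Then there are $\theta_k,\theta_k'\to\theta^*$ and $\delta_k\to0$ with

$$\|f_{\theta_k}-f_{\theta'_k}\|_2\le\delta_k,\qquad|\varphi(\theta_k)-\varphi(\theta_k')|>\eta_k:=\omega_k(\delta_k).$$

On a compact subset of $\Omega(\theta^*)$, the hidden layers of both networks are uniformly bounded for large $k$. Proposition 5.1 gives $|f_{\theta_k}-f_{\theta_k'}|\le\omega_C(\delta_k)=o(\eta_k)$ on that set. This contradicts Proposition 5.2.

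**Lower bound in (3.1).** Let $r$ be the radius of $\mathsf B$. A finite network $\phi$ can be inserted into an infinite one as follows. In each hidden layer, shift the units beyond a large index to make room for those of $\phi$, and connect the new units only to each other, to the input and to the output. This adds $\phi$ to the function. If the index is large enough, the shift moves the parameter by at most $r/4$. We apply Lemma A.2 with $r/4$ in place of $r$, and with

$$m=\big\lfloor c_1\log(1/\varepsilon)/\log^{(D)}(1/\varepsilon)\big\rfloor,\qquad\text{so that}\quad\Lambda_D(m)\le c_1\log(1/\varepsilon).$$

Here $c_1>0$ is a small constant.

In case (a), let $c_0$ be the exponent in Lemma 2.2(1), and put $\eta=\varepsilon e^{c_0m/2}$. Let $\theta^\eta$ be $\theta^*$ with the weight $\varphi$ increased by $\eta$. Lemma 2.2(1) gives a polynomial $P$ with $|P|_1\le\eta C^m$ which is within $C\eta e^{-c_0m}$ of $f_{\theta^*}-f_{\theta^\eta}$. For small $\varepsilon$, Lemma A.2 gives a network $\phi$ within $\eta e^{-c_0m}$ of $P$. Its output weights have norm at most $\varepsilon e^{C\Lambda_D(m)}$, which is at most $\sqrt\varepsilon$ if $c_1$ is small. Inserting $\phi$ into $\theta^\eta$ gives $\theta'\in\mathsf B$ with

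$$\|f_{\theta'}-f_{\theta^*}\|_\infty\le C\eta e^{-c_0m}\le\varepsilon,\qquad|\varphi(\theta')-\varphi(\theta^*)|=\eta\ge\omega_c(\varepsilon).$$

In case (b), we may assume that $R=|x_1^\circ|>1$ is the largest modulus of a coordinate of $x^\circ$. Let $\phi$ be the network of Lemma A.2 for $P(x)=x_1^m$. For small $\varepsilon$, the network $\frac\varepsilon2R^m\phi(x/R)$ is within $\varepsilon/2$ of $\frac\varepsilon2x_1^m$ on $[-R,R]^n$. Its modulus is thus at most $\varepsilon$ on $\mathsf X$, and at least $\frac\varepsilon2(R^m-1)\ge\omega_c(\varepsilon)$ at $x^\circ$. Its output weights again have norm at most $\sqrt\varepsilon$, and we insert it into $\theta^*$.

**Proof of (3.2).** Take $\varepsilon=N^{-1/2}$ in these constructions. The Kullback–Leibler divergence between $\mathbb P_{\theta'}$ and $\mathbb P_{\theta^*}$ is at most $1/(2\varsigma^2)$. Every test between them therefore has maximal error probability at least $\frac14e^{-1/(2\varsigma^2)}$ [18, Theorem 2.2]. So every estimator has risk at least $c\,\omega_c(N^{-1/2})$ at one of the two points.

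Conversely, by Lemma A.1 and (3.1), the estimator $\varphi(\widehat\theta_N)$ has risk at most $\omega_C(\varepsilon_N)+CN^{-2}$ on $\mathsf B$. Adjusting the constants gives (3.2). ∎

*Proof of Theorem 3.1.* The likelihood depends on $\theta$ only through $[\theta]$. The image of $\mathsf G$ under the Borel map $\theta\mapsto[\theta]$ is an analytic set, so it contains a Borel set of full measure for the prior law of $[\theta]$. By Proposition 4.1 the model is injective on this set. Theorem 2.1 now gives 1.

Let $\mathsf B\subset\Theta^D$ be a ball about the origin of integer radius, and take $\widehat\theta_N$ from Lemma A.1. Under the joint law of $\theta^*\sim\overline\pi$ and the data,

$$\mathbb E\,\pi_N\big(\theta\in\mathsf B:\|f_\theta-f_{\widehat\theta_N}\|_2>\varepsilon_N\big)=\int_{\mathsf B}\mathbb P_\theta\big(\|f_\theta-f_{\widehat\theta_N}\|_2>\varepsilon_N\big)\,\overline\pi(d\theta)\le CN^{-2}.$$

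So this posterior mass tends to zero almost surely. On the event $\{\theta^*\in\mathsf B\}$, the Borel–Cantelli lemma also gives $\|f_{\theta^*}-f_{\widehat\theta_N}\|_2\le\varepsilon_N$ for all large $N$. There are countably many such balls, so we may choose one containing $\theta^*$ in its interior. By 1 its posterior mass tends to one. Hence, almost surely,

$$\pi_N\big(\theta\in\mathsf B:\|f_\theta-f_{\theta^*}\|_2\le2\varepsilon_N\big)\to1.\tag{A.1}$$

Part 3 follows from (A.1) and Proposition 5.1. For part 2, note that $[\theta^*]$ satisfies (A1) almost surely. By 1, with posterior probability tending to one, $[\theta]$ lies in the ball about $[\theta^*]$ given by Theorem 3.2(a). Now combine (A.1) with the upper bound in (3.1). ∎

*Proof of Lemma A.1.* By Lemma 2.2(3), $\mathsf B$ has a subset of at most $\exp(C(\log N)^{n+1})$ points whose functions form a uniform $1/N$-net. Let $\widehat\theta_N$ maximize the likelihood over this subset. Let $L_\vartheta$ be the likelihood ratio of a net point $\vartheta$ to the true $\theta$. Since the functions are uniformly bounded,

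$$\mathbb E_\theta L_\vartheta^{1/2}=\Big(\int e^{-(f_\vartheta-f_\theta)^2/(8\varsigma^2)}d\mu\Big)^N\le e^{-cN\|f_\vartheta-f_\theta\|_2^2}.$$

For a nearest net point $\vartheta_0$,

$$\mathbb E_\theta L_{\vartheta_0}^{-1}=\Big(\int e^{(f_{\vartheta_0}-f_\theta)^2/\varsigma^2}d\mu\Big)^N\le C.$$

By Markov's inequality, $L_{\vartheta_0}<N^{-2}$ with probability at most $CN^{-2}$. Likewise, a net point with $\|f_\vartheta-f_\theta\|_2>\varepsilon_N$ has $L_\vartheta\ge N^{-2}$ with probability at most $Ne^{-c(\log N)^{2n+2}}$. A union bound completes the proof. ∎

*Proof of Lemma A.2.* We may assume that $|P|_1=1$. We use induction on $D$, for all $n$ and $r$ at once.

**One hidden layer.** We use the familiar emulation of monomials by finite differences, see for instance [6]. Add a coordinate $x_0=1$. Each monomial of $P$ can then be written as $x^\beta$, with $\beta\in\mathbb N_0^{n+1}$ and $|\beta|\le m+1$ odd. Let $T$ be the Taylor polynomial of tanh of degree $3m$, and let $\delta=m^{-K}$, with $K$ to be chosen.

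The coefficient of $a^\beta$ in the polynomial $a\mapsto T(\delta\,a\cdot x)$ is

$$\delta^{|\beta|}\tanh^{(|\beta|)}(0)\,x^\beta/\beta!,$$

and the odd derivatives of tanh at $0$ are non-zero integers. Extract this coefficient by Lagrange interpolation on the grid $\{0,\dots,3m\}^{n+1}$. Each one-dimensional Lagrange polynomial has $|\cdot|_1\le(3m+1)^{3m}$. We obtain

$$x^\beta=\sum_a\lambda_aT(\delta\,a\cdot x),\qquad\sum_a|\lambda_a|\le m^{C_0m}\delta^{-m-1},$$

where $a$ runs over the grid and $C_0$ depends only on $n$. Replacing $T$ by tanh costs at most $m^{C_0m}\delta^{-m-1}(3m(n+1)\delta)^{3m}$. If $K$ is large enough, this is at most $m^{-m}=e^{-\Lambda_2(m)}$, and the total norm of the hidden parameters $\delta a$ tends to zero. The hidden layer is the same for all monomials, so summing over them proves the case $D=2$.

**Adding a layer.** Let $D\ge3$. We use the first layer to reduce the degree by a factor of order $q=\lceil\log^{(D-2)}m\rceil$. Put $k=\lceil4m/q\rceil$. For large $m$ we have $q\le k$ and $4m\le kq\le5m$. Fix $a\in(0,1)$ with $a\sqrt n\le r/2$. For a scalar $x\in[-1,1]$, set

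$$t=e^{ax/q},\qquad u=\tanh\frac{ax}2,\qquad v=\tanh\frac{ax}{2q},\qquad V(t)=(1+t^q)^k(1+t)^k.$$

Every integer $0\le j\le kq$ can be written as $j=j_1q+j_2$ with $0\le j_1,j_2\le k$. Then

$$\frac{t^j}{V(t)}=\Big(\frac{1+u}2\Big)^{j_1}\Big(\frac{1-u}2\Big)^{k-j_1}\Big(\frac{1+v}2\Big)^{j_2}\Big(\frac{1-v}2\Big)^{k-j_2}.\tag{A.2}$$

This is a polynomial in $(u,v)$ of degree $2k$ with $|\cdot|_1\le1$.

For an integer $0\le\beta\le m$, the function $F(t)=(q\log t/a)^\beta V(t)$ is holomorphic and bounded by $(Cq)^m$ on the disc $|t-1|\le1/2$. Let $F_0$ be its Taylor polynomial of degree $kq$ at $1$, written in powers of $t$. For large $m$, Cauchy's estimates give

$$|F_0|_1\le q^{2m},\qquad |F-F_0|\le(Cq)^m(4/q)^{4m}\le q^{-2m}\quad\text{for }|t-1|\le2/q.$$

For $x\in[-1,1]$ we have $|t-1|\le2/q$ and $V(t)\ge1$. So $x^\beta=F/V$ is within $q^{-2m}$ of $F_0/V$. By (A.2), the latter is a polynomial in $(u,v)$ of degree at most $2k$ with $|\cdot|_1\le q^{2m}$.

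Take as first layer the two units $u,v$ for each coordinate. This layer has norm at most $r/2$. Multiplying over the coordinates and summing over the monomials of $P$, we obtain a polynomial $Q$ in these $2n$ units which is within $2^nq^{-2m}$ of $P$. It has degree at most $2nk$, and $|Q|_1\le q^{2nm}$.

Apply the induction hypothesis to $Q$, in dimension $2n$, with radius $r/2$ and with the degree bound

$$m'=\lceil(2n+3)\,m\log q/q\rceil\ge2nk.$$

As $m\to\infty$ we have $\log m'\sim\log m$, and therefore

$$\Lambda_{D-1}(m')\sim(2n+3)\,m\log q\sim(2n+3)\Lambda_D(m).$$

The additional error is thus at most $q^{2nm}e^{-\Lambda_{D-1}(m')}\le q^{-2m}$, and the output weights have norm at most $e^{C\Lambda_D(m)}$. The total error is at most $(2^n+1)q^{-2m}\le e^{-\Lambda_D(m)}$, which completes the induction. ∎
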